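\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand\R{\mathbb{R}}
\newcommand\calE{\mathcal{E}}
\newcommand\calA{\mathcal{A}}
\newcommand\calP{\mathcal{P}}
\newcommand\G{\mathcal{G}}
\newcommand\eps{\varepsilon}
\newcommand\one{\mathbf{1}}
\newcommand\be{\mathbf{e}}
\newcommand\bn{\mathbf{n}}
\newcommand\ip[1]{\langle #1\rangle}

\title{Discrete Mean Field Games: Weak Explicit Interactions Can Destroy Uniqueness under Strong Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean field games with finitely many states and actions and a smooth cost that is strongly monotone in the sense of Lasry and Lions. If the transition rates do not depend on the population, the equilibrium flow is unique. We show that in continuous time an arbitrarily weak dependence can create a continuum of equilibria, the costs being unchanged. With at least four states and positive rates, a perturbation of arbitrarily small Lipschitz norm does this whenever the equilibrium randomizes along a nondegenerate moving arc, over a finite or an infinite horizon. In a class of discounted games with three states and two actions, started near a stationary mixed equilibrium, an affine perturbation is enough and the continuum persists on an open set of games. We then determine the limits of this phenomenon for discounted costs and perturbations of small size $\eps$. It cannot occur with two states. Equilibrium flows are always within $O(\eps)$ of each other, an entropy penalty of order $\eps^2$ restores uniqueness, and both orders are optimal. In our three-state example, synchronous play restores uniqueness above a threshold of order $\eps$ on the time step.
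\end{abstract}

\section{Introduction}

The theory of mean field games, which goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describes the equilibria of large populations of small players. Its basic uniqueness theorem applies when the cost is \emph{monotone}, that is, when players dislike crowded states. Versions for a finite state space were proved by Gomes, Mohr and Souza, in discrete time \cite{GMS10} and in continuous time \cite{GMS13}. In both, the population affects a player only through her cost.

Doncel, Gast and Gaujal \cite{DGG} study a finite state model with two further features. The action set is finite, so that the instantaneous cost is linear in the mixed action. Moreover the transition rates may depend on the population distribution, as they do in epidemics. They call this an \emph{explicit interaction}. They prove that an equilibrium exists when the rates are Lipschitz and the costs are continuous. Their paper closes by asking for conditions that give uniqueness, and points to monotonicity assumptions like those of \cite{GMS13}.

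A condition on the cost cannot be expected to handle arbitrary rates. The modest hope is that a fixed, strongly monotone cost dominates every sufficiently weak explicit interaction. Related results are known when the actions form a continuum. For Hamiltonians in which the population and the control do not separate, Lions gave a criterion that balances the cross terms against monotonicity and convexity (see \cite{AP}), and Gu\'eant \cite{Gueant} gave one on graphs. Recently Cecchin, Di Persio and Fraccarolo \cite{CDF} proved uniqueness, under monotonicity conditions on the costs, in a finite state model whose rates contain a Lipschitz interaction term.

We show that this hope fails in the model of \cite{DGG}. We fix a game with positive constant rates and a smooth, strongly monotone cost, and we perturb only its rates. Suppose that there are at least four states and that the equilibrium randomizes during some time interval, in the nondegenerate way described in Definition~\ref{def:reg}. Then an interaction of arbitrarily small Lipschitz norm splits it into a continuum of equilibria (Theorem~\ref{thm:arc}). Neither a large discount rate nor a short horizon prevents this.

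That interaction is fitted to the equilibrium, so one may suspect that the continuum is exceptional. Our second result shows that it can be robust. It concerns discounted games with three states and two actions that have a nondegenerate stationary equilibrium randomizing in two states. We construct one affine interaction $R$ such that, for every small $\eps>0$, the game perturbed by $\eps R$ and started from the stationary distribution has a continuum of equilibria. So does every game uniformly close to it (Theorem~\ref{thm:open}). Example~\ref{ex:three} is an explicit instance.

We also find how far these examples can go when costs are discounted. With two states, weak interactions preserve uniqueness. In general, an interaction of size $\eps$ leaves all equilibrium flows within $O(\eps)$ of each other, and an entropy penalty of weight $C\eps^2$ leaves at most one. These two upper bounds come from the argument of Lasry and Lions. Our constructions show that neither order can be improved.

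The standard examples of non-uniqueness, such as \cite{BF,CDFP}, use costs that reward imitation. Graber and M\'esz\'aros \cite{GM} give monotone examples, in a deterministic game on $\R^d$ started from a Dirac mass. Here all rates are positive, and the unperturbed game has a unique equilibrium flow from every initial distribution. Several of our ideas have a history in other fields. Obtaining many equilibria from a steady state with too many stable directions is known in growth theory as indeterminacy, and Benhabib and Nishimura \cite{BN} showed that mild externalities can cause it. Integrating a fast variation of a singular control is Goh's device \cite{Goh}. Accumulating oscillations are familiar from chattering control \cite{ZB}, and sliding motions from the theory of discontinuous equations \cite{Fil}.

Section~\ref{sec:main} presents the model and the two non-uniqueness theorems for discounted costs. Section~\ref{sec:unique} contains the uniqueness results and shows that their orders are sharp. Section~\ref{sec:finite} treats the finite horizon. Section~\ref{sec:sync} shows that for synchronous players, in our three-state example, uniqueness depends on the ratio of the time step to $\eps$.

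\section{Weak Explicit Interactions in Continuous Time}
\label{sec:main}

\subsection{Notations and Definitions}

\paragraph{Games.}
We use the model of \cite[Section 2]{DGG}. The state space is $\calE=\{1,\dots,E\}$ and the action set $\calA$ is finite. We write $\be_i$ for the unit vectors of $\R^E$, $\one$ for their sum, $|\cdot|$ for the Euclidean norm, $\R^E_0$ for the vectors with zero sum, and $\Pi$ for the orthogonal projection on $\R^E_0$.

When the population distribution is $m\in\calP(\calE)$, a player in state $i$ who uses action $a$ pays $c_{ia}(m)$ per unit of time and jumps to $j\ne i$ at rate $Q_{ija}(m)\ge0$. We collect these rates in a vector $Q_{ia}(m)\in\R^E_0$. All games have Lipschitz rates and continuous costs, which is Assumption (A1) of \cite{DGG}. A game also specifies an initial distribution $m_0$ and a discount rate $\beta>0$.

\paragraph{Equilibria.}
A strategy is a measurable map $(i,t)\mapsto\pi_i(t)\in\calP(\calA)$. Its \emph{flow} is the solution of
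\begin{equation}\label{eq:kolm}
\dot m=\sum_{i,a}m_i\pi_{ia}Q_{ia}(m),\qquad m(0)=m_0 .
\end{equation}
A single player who uses $\pi^0$ against this flow has a distribution $x$ given by $\dot x=\sum_{i,a}x_i\pi^0_{ia}Q_{ia}(m)$ and $x(0)=m_0$. Her cost is
\[
\int_0^\infty e^{-\beta t}\sum_{i,a}x_i\pi^0_{ia}\big(c_{ia}(m)+\tau\log(|\calA|\pi^0_{ia})\big)\,dt .
\]
If $\pi^0=\pi$ minimizes this cost, we call $m$ an \emph{equilibrium flow}. The model of \cite{DGG} has $\tau=0$, and we take $\tau=0$ unless we say otherwise. The entropy weight $\tau>0$ serves to measure how much convexity uniqueness requires. We always count flows, since different strategies can have the same flow.

\paragraph{Bellman equation.}
Define the \emph{score} of an action and the Hamiltonian by
\begin{align}
\Gamma_{ia}(m,u)&=c_{ia}(m)+\ip{Q_{ia}(m),u},\notag\\
H_i(m,u)&=\min_{p\in\calP(\calA)}\sum_ap_a\big(\Gamma_{ia}(m,u)+\tau\log(|\calA|p_a)\big).\label{eq:H}
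\end{align}
By dynamic programming, the value of a player against a flow $m$ is the unique bounded solution of $\beta u-\dot u=H(m,u)$. Her strategy is optimal if and only if it attains the minimum in \eqref{eq:H} at almost every time, in every state that she occupies with positive probability. Changing it in the other states does not change her distribution.

The scores do not change when a multiple of $\one$ is added to $u$. We therefore call $(m,u,\pi)$ a \emph{solution} if \eqref{eq:kolm} holds, $u$ is bounded and Lipschitz, and for almost every $t$
\begin{equation}\label{eq:bell}
\beta u-\dot u-H(m,u)\in\R\one,\qquad \pi_i\text{ attains the minimum in \eqref{eq:H} for all }i.
\end{equation}
If the first expression equals $k(t)\one$, then $u(t)-\one\int_t^\infty e^{-\beta(s-t)}k(s)\,ds$ is the value. Hence the equilibrium flows are exactly the first components of solutions, and the flow determines $\Pi u$. A solution is \emph{stationary} if it is constant in time.

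\paragraph{Reference games and interactions.}
A \emph{reference game} $\G$ has constant rates, with $Q_{ija}>0$ for $j\neq i$, and costs $c_{ia}(m)=\ell_{ia}+f_i(m)$. The function $f$ is of class $C^2$ and, for some $\gamma>0$,
\begin{equation}\label{eq:mono}
\ip{f(m)-f(m'),m-m'}\ge\gamma|m-m'|^2\qquad\text{for all }m,m'\in\calP(\calE).
\end{equation}
Such a game has exactly one equilibrium flow. Existence is \cite[Theorem 1]{DGG}, and uniqueness is the case $\eps=0$ of Theorem~\ref{thm:upper} below.

An \emph{interaction} is a family of Lipschitz maps $R_{ia}:\calP(\calE)\to\R^E_0$. Its size is $\|R\|=\max_{i,a}(\sup|R_{ia}|+\operatorname{Lip}R_{ia})$. We denote by $\G+R$ the game with rates $Q_{ia}+R_{ia}(m)$ and with all other data unchanged. These rates are positive when $\|R\|$ is small.

Given a solution $(\bar m,\bar u,\bar\pi)$ of $\G$, a \emph{mixing direction} at time $t$ is a vector $b=Q_{ia}-Q_{ia'}$ with $\bar\pi_{ia}(t)>0$ and $\bar\pi_{ia'}(t)>0$. For $b\ne0$, let $\Lambda^b\in\R^{\calE\times\calA}$ equal $1$ at $(i,a)$, $-1$ at $(i,a')$ and $0$ elsewhere.

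\subsection{Non-uniqueness of Mean Field Equilibria}

The first theorem requires the population to move while it randomizes.

\begin{definition}\label{def:reg}
A time $t_0>0$ is a \emph{regular mixing time} of a solution $(\bar m,\bar u,\bar\pi)$ of $\G$ if
\begin{itemize}
\item[(a)] $\bar\pi$ is Lipschitz in a neighborhood of $t_0$;
\item[(b)] for some mixing direction $b$ at $t_0$, the vectors $b$ and $\dot{\bar m}(t_0)$ are linearly independent;
\item[(c)] the states do not all have the same value, that is, $\bar u(t_0)\notin\R\one$;
\item[(d)] the flow passes through $\bar m(t_0)$ only once, in the sense that $\bar m(t_n)\to\bar m(t_0)$ implies $t_n\to t_0$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:arc}
Let $\G$ be a reference game with $E\ge4$ that has a solution with a regular mixing time. For every small $\eps>0$ there is an interaction $R$ with $\|R\|\le\eps$ such that $\G+R$ has a continuum of equilibrium flows.
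\end{theorem}

\begin{example}\label{ex:four}
Take $E=4$, $\calA=\{-1,1\}$, $m_0=\be_4$ and the congestion cost $c_{ia}(m)=m_i$. At rate one, a player who uses action $a$ draws a new state from the distribution $\frac14\one+\frac a8(\be_1-\be_2)$. A solution is
\[
\bar\pi_{ia}=\tfrac12,\qquad \bar m(t)=\tfrac14\one+e^{-t}\big(\be_4-\tfrac14\one\big),\qquad \bar u(t)=\frac{e^{-t}}{2+\beta}\,\be_4 .
\]
Every $t_0>0$ is a regular mixing time, whatever the discount rate.
\end{example}

In the second theorem the interaction is affine, so it is small together with all its derivatives.

\begin{theorem}\label{thm:open}
Let $\G$ be a reference game with $E=3$ and $\calA=\{0,1\}$, and let $(m^*,u^*,\pi^*)$ be a stationary solution with $u^*\notin\R\one$. Assume that $\pi^*$ uses both actions in states $1$ and $2$, that the vectors $b_i=Q_{i1}-Q_{i0}$, $i=1,2$, are linearly independent, and that state $3$ has a single optimal action.

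There are an affine interaction $R$ and constants $\eps_0,\eta>0$ with the following property. Let $0<\eps\le\eps_0$ and $0\le\tau\le\eta\eps^2$. Consider any game with discount rate $\beta$ whose rates and costs are uniformly within $\eta\eps^2$ of those of $\G+\eps R$, and whose initial distribution is within $\eta\eps$ of $m^*$. This game has a continuum of equilibrium flows. More precisely, the vectors $\Pi u(0)$ of its solutions fill a neighborhood of $\Pi u^*$ in $\R^3_0$.
\end{theorem}

Thus $\G$ lies in the closure of an open set of games, each of which has a continuum of equilibria.

\begin{example}\label{ex:three}
States $1$ and $2$ are two diseases and state $3$ is health. A healthy player catches each disease at rate $2$, and a sick player passes to the other disease at rate $1$. Without treatment (action $0$) she recovers at rate $1$. With treatment (action $1$) she recovers at rate
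\[
3+\eps(m_1-m_2)\ \text{ in state }1,\qquad 3+\eps(4m_1-m_2-1)\ \text{ in state }2 .
\]
The cost is $c_{ia}(m)=m_i+2a+(5+\beta)1_{\{i\ne3\}}$, and $m_0=m^*$ is uniform.

Let $u^*=(1,1,0)$, and let $\pi^*$ treat with probability $1/2$ in states $1,2$ and never in state $3$. The scores at $(m^*,u^*)$ are $\beta+13/3$ in states $1,2$ and $2a+13/3$ in state $3$. So this is a stationary solution, and the game with $\eps=0$ satisfies the assumptions of Theorem~\ref{thm:open}. We check after the proof that the displayed rates are those it produces. The game therefore has one equilibrium flow for $\eps=0$, and a continuum for every small $\eps>0$.

The assumptions still hold if the term $m_i$ of the cost is replaced by $f_i(m)-f_i(m^*)$. Hence Theorem~\ref{thm:open} gives such an example for every $C^2$ strongly monotone $f$ on three states.
\end{example}

\subsection{Proofs}

The constants $C,c>0$, and those implied by $O(\cdot)$, do not depend on $\eps$. We write $C_\eps$ for a constant that may depend on it.

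\subsubsection{Turning errors into interactions}

One perturbation of the rates can correct an error in \eqref{eq:kolm} and an error in \eqref{eq:bell} at the same time.

\begin{lemma}\label{lem:absorb}
Let $(\bar m,\bar u,\bar\pi)$ be a solution of a reference game $\G$. Let $m=\bar m+y$ and $u=\bar u+w$, where $y(t)\in\R^E_0$ and $w(t)\in\R^E$ are bounded and Lipschitz and $y(0)=0$. Let $z_{ia}(t)\ge0$ be measurable, with $\sum_az_{ia}=m_i$ and with $z_{ia}=0$ whenever $\bar\pi_{ia}=0$. Put
\[
\rho=\dot m-\sum_{i,a}z_{ia}Q_{ia},\qquad
g_{ia}=\beta w_i-\dot w_i-f_i(m)+f_i(\bar m)-\ip{Q_{ia},w}.
\]
Let $\bn\in\R^E_0$ satisfy $\ip{\bn,u}\ne0$ whenever $g\ne0$, and set
\begin{equation}\label{eq:r}
r_{ia}=\rho+\Big(g_{ia}-\sum_{j,a'}z_{ja'}g_{ja'}\Big)\frac{\bn}{\ip{\bn,u}},
\end{equation}
the last term being zero when $g=0$. If $\G+R$ is a game and $R(m(t))=r(t)$ for almost every $t$, then $m$ is an equilibrium flow of $\G+R$.
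\end{lemma}

\begin{proof}
Let $\pi_{ia}=z_{ia}/m_i$, with $\pi_i=\bar\pi_i$ if $m_i=0$. Since $\sum z_{ia}=1$, we have $\sum z_{ia}r_{ia}=\rho$, which gives \eqref{eq:kolm}. Also $\ip{r_{ia},u}=g_{ia}+k$, where $k$ does not depend on $(i,a)$. The score of $(i,a)$ in $\G+R$ at $(m,u)$ thus equals its score in $\G$ at $(\bar m,\bar u)$ plus $\beta w_i-\dot w_i+k$. The optimal actions are unchanged, and \eqref{eq:bell} follows.
\end{proof}

The difficulty is that $r$ must be a function of $m$ with a small Lipschitz constant. Once this holds on a subset of $\calP(\calE)$, McShane's theorem \cite{McS} extends each coordinate of this function, in a basis of $\R_0^E$, with the same constant. If the function vanishes somewhere, the size of the extension is at most $C$ times that constant.

\subsubsection{Proof of Theorem~\ref{thm:arc}}

We make the population oscillate in the direction $b$. Each time the oscillation passes through zero, an offset in another direction keeps the new flow away from the old one. The interaction builds this offset out of the earlier oscillations.

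\paragraph{Three scalar functions.}
We construct $C^2$ functions $p,q,\zeta$ with Lipschitz second derivatives, supported in $[t_0,t_0+\eps^2]$, such that $\zeta\ge0$, $\zeta\not\equiv0$ and
\begin{equation}\label{eq:scalar}
|p|+|q|+|\dot\zeta|+|\dot q-\zeta|\le C\eps\,\nu,\qquad\text{where }\nu=|\dot p|+\zeta .
\end{equation}
Fix a smooth $\phi$ with compact support in $(0,1)$ and with $\phi'=1$ on $[\frac13,\frac23]$. Fix a smooth nondecreasing $\psi$ equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,1]$. Then $\psi'\le C|\phi'|$.

Let $\zeta_n=(1-\eps^2)^{|n|}$ for $n\in\mathbb Z$. Divide $(t_0,t_0+\eps^2)$ into consecutive intervals $[s_n,s_{n+1}]$ whose lengths $l_n$ are proportional to $\zeta_n^{1/3}$. On the $n$-th interval put $s=(t-s_n)/l_n$ and
\[
p=\eps\zeta_n\phi(s),\qquad \zeta=\zeta_n+(\zeta_{n+1}-\zeta_n)\psi(s),\qquad
q=\int_{s_n}^t\zeta-\psi(s)\int_{s_n}^{s_{n+1}}\zeta .
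\]
The pieces join smoothly. Their derivatives of order $k\le3$ are $O(\zeta_n/l_n^k)$. These bounds tend to zero as $|n|\to\infty$ if $k\le2$, and stay below $C_\eps$ if $k=3$. This gives the required regularity.

On the $n$-th interval, $\zeta$ is comparable to $\zeta_n$, and $l_n\le\eps^2$. Hence $|p|+|q|\le C\eps\zeta$. Since $\dot p=\eps\zeta_n\phi'/l_n$, we also have
\[
|\dot\zeta|\le C\eps^2\zeta_n\psi'/l_n\le C\eps|\dot p|,\qquad
|\dot q-\zeta|\le C\zeta_n\psi'\le C(l_n/\eps)|\dot p|\le C\eps|\dot p| .
\]
This proves \eqref{eq:scalar}.

\paragraph{A family of flows.}
As $E\ge4$, there is $d\in\R^E_0$ such that $b$, $d$ and $\dot{\bar m}(t_0)$ are linearly independent. By (c), there is $\bn\in\R^E_0$ with $\ip{\bn,\bar u(t_0)}=1$. Let $F$ be the derivative of $f$ at $\bar m(t_0)$, and let $D_ty=\sum_{i,a}y_i\bar\pi_{ia}(t)Q_{ia}$ and $D=D_{t_0}$. Define
\[
X=p\,b+q\,d,\qquad Y=\dot p\,b+\zeta\,d+DX .
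\]
By \eqref{eq:scalar},
\begin{equation}\label{eq:XY}
|X|+|\dot X-Y|\le C\eps\nu,\qquad c\nu\le|Y|\le C\nu .
\end{equation}
For $0\le\alpha\le\alpha_0$ we apply Lemma~\ref{lem:absorb} to
\[
m(t,\alpha)=\bar m(t)+\alpha Y(t),\qquad w=-\alpha FX,\qquad z_{ia}=m_i\bar\pi_{ia}+\alpha\ddot p\,\Lambda^b_{ia}.
\]
The number $\alpha_0>0$ is chosen last and is small in terms of $\eps$. All coordinates of $\bar m(t_0)$ are positive because the rates are positive. Hence $z\ge0$, and $\ip{\bn,u}\ge1/2$ on $[t_0,t_0+\eps^2]$. Outside this interval $\rho$ and $g$ vanish.

Direct computation gives
\begin{align*}
\rho&=\alpha\big[\dot\zeta\,d+D(\dot X-Y)+(D-D_t)Y\big],\\
\partial_\alpha g_{ia}&=\big[F(\dot X-Y)+(F-f'(m))Y-\beta FX\big]_i+\ip{Q_{ia},FX}.
\end{align*}
On $[t_0,t_0+\eps^2]$, both $D-D_t$ and $F-f'(m)$ are $O(\eps)$. By \eqref{eq:scalar} and \eqref{eq:XY}, $|\partial_\alpha\rho|+|\partial_\alpha g|\le C\eps\nu$. As $g=0$ at $\alpha=0$, it follows that $|g|\le C\alpha\eps\nu$. The derivatives of $z$ and $u$ in $\alpha$ are at most $C_\eps$, so \eqref{eq:r} gives $|\partial_\alpha r|\le C\eps\nu$ for $\alpha_0$ small.

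For fixed $\alpha$, the function $r$ is $C_\eps\alpha$-Lipschitz in $t$. This follows from (a), the regularity of $p,q,\zeta$, and the identity $f(m)-f(\bar m)=\alpha\int_0^1f'(\bar m+s\alpha Y)Y\,ds$. Decreasing $\alpha_0$, we obtain
\begin{equation}\label{eq:rlip}
|r(t,\alpha)-r(t',\alpha')|\le C\eps\big(|t-t'|+|\alpha-\alpha'|\nu(t)\big).
\end{equation}

\paragraph{The interaction.}
Let $I=[t_0-\lambda,t_0+\lambda]$, where $\lambda$ is small and independent of $\eps$. For $t,t'\in I$, the difference $m(t,\alpha)-m(t',\alpha')$ equals
\[
(t-t')\,\dot{\bar m}(t_0)+(\alpha-\alpha')\big(\dot p(t)\,b+\zeta(t)\,d\big)
\]
up to an error of at most $(C\lambda+C_\eps\alpha_0)|t-t'|+C\eps|\alpha-\alpha'|\nu(t)$. By linear independence,
\begin{equation}\label{eq:mlip}
|m(t,\alpha)-m(t',\alpha')|\ge c\big(|t-t'|+|\alpha-\alpha'|\nu(t)\big).
\end{equation}
By \eqref{eq:rlip} and \eqref{eq:mlip}, the formula $R(m(t,\alpha))=r(t,\alpha)$ defines a $C\eps$-Lipschitz function on the image of $I\times[0,\alpha_0]$.

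By (d), the points $\bar m(t)$ with $t\notin I$ stay at a fixed positive distance from $\bar m(t_0)$. The points where $R\ne0$ are within $C\eps$ of $\bar m(t_0)$, and $|R|\le C\eps$ there. We may therefore put $R(\bar m(t))=0$ for $t\notin I$ and keep a Lipschitz constant $C\eps$.

Extend $R$ to $\calP(\calE)$. Then $\|R\|\le C\eps$, and by Lemma~\ref{lem:absorb} all the flows $\bar m+\alpha Y$, $0\le\alpha\le\alpha_0$, are equilibrium flows of $\G+R$. They are distinct because $Y\not\equiv0$. Replacing $\eps$ by $\eps/C$ ends the proof. \qed

\subsubsection{Proof of Theorem~\ref{thm:open}}

We solve \eqref{eq:kolm} and \eqref{eq:bell} forward in time from an arbitrary guess of $u(0)$. The guess gives an equilibrium as soon as $u$ stays bounded, and we choose $R$ so that it stays bounded for all nearby guesses.

Define the $2\times2$ matrix $B_{ij}=\ip{b_i,f'(m^*)b_j}$. By \eqref{eq:mono}, $\ip{x,Bx}>0$ for $x\ne0$, so $B_{11}>0$ and $\det B>0$. For $i=1,2$ let $I_i=[-m^*_i\pi^*_{i1},\,m^*_i\pi^*_{i0}]$. Let $v_->0$ and $v_+$ be the smallest and the largest absolute value of the four endpoints. Put
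\[
J=\begin{pmatrix}1&-\chi\\ K\chi&-K\mu\end{pmatrix},\qquad \mu=\frac{v_-^2}{4v_+^2},
\]
where $\chi\in\{-1,1\}$ satisfies $\chi B_{12}\ge0$, and $K>0$ is so large that
\begin{equation}\label{eq:K}
\chi B_{21}+B_{22}-K(\mu B_{11}+\chi B_{12})<0 .
\end{equation}
We have $\det J=K(1-\mu)>0$, and the left side of \eqref{eq:K} is $\det J\cdot\operatorname{tr}(J^{-1}B)$. So $J^{-1}B$ has positive determinant and negative trace, and both its eigenvalues have negative real part.

\begin{lemma}\label{lem:trap}
There are $r_0,\theta>0$ with the following property. Let $Z=(Y,W)$ be an absolutely continuous path on $[0,s_*]$ in the closed unit ball of $\R^2\times\R^2$, and let $\sigma=W+JY$. Suppose that for some measurable $v(s)\in I_1\times I_2$, almost everywhere,
\begin{equation}\label{eq:approx}
|Y'-v|+|W'+BY|\le\theta,\qquad v_i\sigma_i\le\min_{x\in I_i}x\sigma_i+\theta\quad(i=1,2).
\end{equation}
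If $|Z(0)|\le r_0$, then $|Z|\le3/4$ on $[0,s_*]$.
\end{lemma}

\begin{proof}
First suppose that \eqref{eq:approx} holds with $\theta=0$. Then $\sigma'=Jv-BY$. Let $V_i=\max_{x\in I_i}(-x\sigma_i)$ and $V=V_1+V_2/K$, so that $V$ is comparable to $|\sigma|$. Almost everywhere $V_i'=-v_i\sigma_i'$: this is clear where $\sigma_i\neq0$, and both sides vanish almost everywhere on $\{\sigma_i=0\}$. The terms in $v_1v_2$ cancel, and
\[
V'=-v_1^2+\mu v_2^2+O(|Y|).
\]
If $\sigma_1\ne0$, then $v_1$ is an endpoint of $I_1$, so $|v_1|\ge v_-$. Almost everywhere on $\{\sigma_1=0,\ \sigma_2\ne0\}$ we have $\sigma_1'=0$, so $v_1=\chi v_2+O(|Y|)$ with $|v_2|\ge v_-$. In all cases $\mu v_2^2\le v_-^2/4$. Hence there is $r_1>0$ such that $V'\le-v_-^2/2$ almost everywhere on $\{\sigma\neq0,\ |Y|\le r_1\}$.

As long as $|Y|\le r_1$, it follows that $\sigma$ vanishes after a time $O(|Z(0)|)$ and remains zero. Until that time $|Z|=O(|Z(0)|)$, because $Z'$ is bounded. Afterwards $W=-JY$, so $Y'=J^{-1}BY$. If $|Z(0)|\le r_0$ with $r_0$ small, then $|Y|$ never reaches $r_1$, and
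\[
|Z(s)|\le C_0e^{-cs}|Z(0)| .
\]
Decrease $r_0$ so that $C_0r_0\le1/2$, and choose $S>0$ with $C_0e^{-cS}\le1/2$.

We claim that for small $\theta>0$, every path as in the lemma satisfies $|Z|\le3/4$ on $[0,\min(S,s_*)]$, and also $|Z(S)|\le r_0$ if $s_*\ge S$. Otherwise, take counterexamples with $\theta\to0$, restricted to $[0,\min(S,s_*)]$. They are uniformly Lipschitz. Along a subsequence the lengths of their intervals converge, the paths converge uniformly, and the functions $v$ converge weakly. The limit satisfies \eqref{eq:approx} with $\theta=0$. It therefore obeys the bounds $1/2$ and $r_0/2$ in place of $3/4$ and $r_0$, which is a contradiction. Applying the claim at times $0,S,2S,\dots$ proves the lemma.
\end{proof}

Write $m-m^*=\xi_1(m)b_1+\xi_2(m)b_2$. Choose $\bn_1,\bn_2\in\R^3_0$ with $\ip{\bn_i,u^*}=1$, and define
\[
R_{i1}(m)=\big(J\xi(m)\big)_i\,\bn_i\quad(i=1,2),
\]
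all other $R_{ia}$ being zero. Consider a game as in the theorem, with rates $\tilde Q$, scores $\tilde\Gamma$ and Hamiltonian $\tilde H$. We study the system
\begin{equation}\label{eq:forward}
\dot m=\sum_{i,a}m_i\pi_{ia}\tilde Q_{ia}(m),\qquad \dot u=\beta u-\Pi\tilde H(m,u),
\end{equation}
where $u\in\R^3_0$ and $\pi$ ranges over the minimizers in \eqref{eq:H}. This is a differential inclusion whose right side is upper semicontinuous with nonempty, convex and compact values. Such an inclusion has a trajectory from every initial point, which can be continued as long as it stays in a compact subset of the domain \cite[\S7]{Fil}. By Filippov's selection lemma, $\pi$ can be taken measurable along it.

We change variables by
\begin{equation}\label{eq:scale}
\xi(m(\eps s))=\eps Y(s),\qquad \ip{b_i,u(\eps s)-u^*}=\eps^2W_i(s),\qquad v_i=m^*_i(\pi_{i1}-\pi^*_{i1}).
\end{equation}
Suppose that $|Z|\le1$, and let $o(1)$ denote terms that tend to zero uniformly as $(\eps,\eta)\to0$. Both $u-\Pi u^*$ and $\eps R(m)$ are $O(\eps^2)$. Therefore
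\[
\dot u=-\Pi\big(f(m)-f(m^*)\big)+O(\eps^2),\qquad\text{so that}\qquad W'=-BY+o(1).
\]
In states $1$ and $2$ the two scores of $\G$ are equal at $(m^*,u^*)$, so
\[
\tilde\Gamma_{i1}(m,u)-\tilde\Gamma_{i0}(m,u)=\eps^2\big(W_i+(JY)_i+o(1)\big).
\]
The entropy term lies in $[0,\tau\log2]$, so $\pi_i$ minimizes the expected score up to $\eta\eps^2\log2$. This gives $v_i\sigma_i\le\min_{x\in I_i}x\sigma_i+o(1)$. In state $3$ it gives $\pi_3=\pi^*_3+o(1)$. As $m^*$ is stationary under $\pi^*$, we get $\dot m=v_1b_1+v_2b_2+o(1)$, that is, $Y'=v+o(1)$.

Thus \eqref{eq:approx} holds if $\eps_0$ and $\eta$ are small. For $\eta$ small we also have $|Y(0)|\le r_0/2$. Take any $W(0)$ with $|W(0)|\le r_0/2$. By Lemma~\ref{lem:trap}, the trajectory of \eqref{eq:forward} never reaches $|Z|=1$. It is therefore global and bounded, so it is a solution of the game. Different choices of $W(0)$ give different vectors $\Pi u(0)$, and hence different flows. \qed

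\medskip
In Example~\ref{ex:three} we have $b_i=2(\be_3-\be_i)$ and $I_i=[-\frac16,\frac16]$. We may take $\chi=1$ and $K=4$, which gives
\[
B=\begin{pmatrix}8&4\\4&8\end{pmatrix},\qquad J=\begin{pmatrix}1&-1\\4&-1\end{pmatrix}.
\]
The left side of \eqref{eq:K} is $-12$. With $\bn_i=\be_i-\be_3$ and $\xi_i(m)=-\frac12(m_i-\frac13)$, the game of the example is $\G+2\eps R$.

\section{Conditions for Uniqueness}
\label{sec:unique}

We now ask what monotonicity still gives in the presence of a weak interaction. We use the norm $\|y\|_\beta=\big(\int_0^\infty e^{-\beta t}|y|^2dt\big)^{1/2}$.

\subsection{Distance between Equilibria and the Role of Convexity}

\begin{theorem}\label{thm:upper}
For every reference game $\G$ there are $\eps_0,C>0$ such that the following holds for $\G+R$ whenever $\|R\|\le\eps\le\eps_0$, for every initial distribution and every $\tau\ge0$.
\begin{itemize}
\item[(i)] Any two equilibrium flows satisfy $\|m-m'\|_\beta\le C\eps$.
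\item[(ii)] If $\tau>C\eps^2$, there is at most one equilibrium flow.
\item[(iii)] Let $\tau=0$. Suppose that along some solution, at all times and in all states, one action has a score lower than all others by at least $C\eps$. Then there is only one equilibrium flow.
\end{itemize}
\end{theorem}

\begin{proof}
Let $(m,u,\pi)$ and $(m',u',\pi')$ be solutions in which $u$ and $u'$ are the values. Their coordinates are at most $\max|c_{ia}|/\beta$ in absolute value, because the entropy term is nonnegative and vanishes at the uniform action. Put
\[
y=m-m',\qquad w=u-u',\qquad \tilde Q=Q+R,\qquad S_{ia}=R_{ia}(m)-R_{ia}(m').
\]
Let $\kappa_i\ge0$ be the amount by which $\pi_i'$ misses the minimum that defines $H_i(m,u)$. Subtracting the two Bellman equations gives
\begin{align}
\beta w_i-\dot w_i-f_i(m)+f_i(m')&=\sum_a\pi'_{ia}\big(\ip{\tilde Q_{ia}(m'),w}+\ip{S_{ia},u}\big)-\kappa_i,\label{eq:w1}\\
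\beta w_i-\dot w_i-f_i(m)+f_i(m')&\ge\sum_a\pi_{ia}\big(\ip{\tilde Q_{ia}(m),w}+\ip{S_{ia},u'}\big).\label{eq:w2}
\end{align}
We have $|S_{ia}|\le\eps|y|$. Dynkin's formula, applied to the two Markov chains whose rates appear on the right, yields
\[
|w(t)|\le C\int_t^\infty e^{-\beta(s-t)}|y(s)|\,ds .
\]
By Young's convolution inequality, $\|w\|_\beta\le C\|y\|_\beta$.

Let $\kappa=\sum_im_i'\kappa_i$ and $\Delta=\sum_{i,a}m'_i|\pi_{ia}-\pi'_{ia}|\le2$. Multiply \eqref{eq:w1} by $m'_i$ and \eqref{eq:w2} by $m_i$, subtract, and sum over $i$. By \eqref{eq:kolm}, the terms in $\tilde Q$ add up to $\ip{\dot y,w}$. The terms in $S$ are
\[
\sum_{i,a}m_i'\pi'_{ia}\ip{S_{ia},w}+\sum_{i,a}(m_i'\pi'_{ia}-m_i\pi_{ia})\ip{S_{ia},u'} .
\]
Using \eqref{eq:mono}, we obtain
\begin{equation}\label{eq:LL}
\ip{\dot y,w}-\ip{y,\beta w-\dot w}\le-\gamma|y|^2-\kappa+C\eps|y|\big(|y|+|w|+\Delta\big).
\end{equation}
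The left side is $e^{\beta t}\frac{d}{dt}\big(e^{-\beta t}\ip{y,w}\big)$, and $y(0)=0$. For $\eps_0$ small, integration gives
\begin{equation}\label{eq:LL2}
\frac\gamma2\|y\|_\beta^2+\int_0^\infty e^{-\beta t}\kappa\,dt\le C_1\eps\int_0^\infty e^{-\beta t}|y|\Delta\,dt .
\end{equation}
In particular
\begin{equation}\label{eq:yDelta}
\|y\|_\beta\le(2C_1/\gamma)\,\eps\,\|\Delta\|_\beta ,
\end{equation}
which proves (i).

If $\tau>0$, then $\kappa_i$ is $\tau$ times the relative entropy of $\pi_i'$ with respect to $\pi_i$. The inequalities of Pinsker and Jensen give $\kappa\ge\tau\Delta^2/2$. By \eqref{eq:LL2} and \eqref{eq:yDelta}, $\tau\|\Delta\|_\beta^2\le(4C_1^2/\gamma)\eps^2\|\Delta\|_\beta^2$. For $\tau>4C_1^2\eps^2/\gamma$ this forces $\Delta=0$, and hence $y=0$. This proves (ii).

For (iii), take $(m,u,\pi)$ to be the given solution. Then $\kappa\ge C\eps\Delta/2$. Since $|y|\le2$, \eqref{eq:LL2} gives $y=0$ as soon as $C\ge4C_1$.
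\end{proof}

By Theorem~\ref{thm:open}, the order $\eps^2$ in (ii) is optimal. The order $\eps$ in (i) is optimal too, as the next result shows. It applies to the unperturbed game of Example~\ref{ex:three}.

\begin{proposition}
Let $\G$ be a reference game started from a stationary solution $(m^*,u^*,\pi^*)$ that has $u^*\notin\R\one$ and two linearly independent mixing directions. There is $c>0$ such that, for every small $\eps>0$, some game $\G+R$ with $\|R\|\le\eps$ has two equilibrium flows with $\|m-m'\|_\beta\ge c\eps$.
\end{proposition}

\begin{proof}
Let $b_1,b_2$ be the two directions. For $s$ on the circle $\R/2\pi\mathbb Z$ put
\[
Y_1=\sin s,\qquad Y_2=\cos s-\cos2s,\qquad Y=Y_1b_1+Y_2b_2,\qquad X(s)=\int_0^sY .
\]
The function $X$ is periodic because $Y$ has mean zero, and $X(0)=Y(0)=0$. Since $\cos s=Y_2+1-2Y_1^2$, the map $Y$ is a bi-Lipschitz embedding of the circle.

Let $F=f'(m^*)$ and $Dy=\sum_{i,a}y_i\pi^*_{ia}Q_{ia}$, and choose $\bn\in\R^E_0$ with $\ip{\bn,u^*}=1$. With $s=t/\eps$, apply Lemma~\ref{lem:absorb} to
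\[
y=\alpha\eps Y+\alpha\eps^2DX,\qquad w=-\alpha\eps^2FX,\qquad
z_{ia}=m_i\pi^*_{ia}+\alpha\big(Y_1'\Lambda^{b_1}_{ia}+Y_2'\Lambda^{b_2}_{ia}\big).
\]
Here $\alpha>0$ is independent of $\eps$ and small enough that $z\ge0$. We find $\rho=-\alpha\eps^2D^2X$. In $g$, the term $-\dot w=\alpha\eps FY$ cancels the first order part of $f(m)-f(m^*)$. Hence $\rho$, $g$ and $r$ are $O(\eps^2)$ in the $C^1$ norm of the circle, and they vanish at $s=0$.

On the other hand, $|y(s)-y(s')|\ge c\eps\operatorname{dist}(s,s')$. So the formula $R(m^*+y(s))=r(s)$ extends to an interaction of size $O(\eps)$, and $m^*+y$ is an equilibrium flow of $\G+R$. The constant flow $m^*$ is another one, because $R(m^*)=0$. Finally $\|y\|_\beta\ge c\eps$. It remains to rescale $\eps$ by a constant.
\end{proof}

\subsection{Games with Two States}

The number of states in Theorem~\ref{thm:open} cannot be reduced, whatever the number of actions.

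\begin{theorem}
Let $\G$ be a reference game with $E=2$. If $\|R\|$ is small enough, then $\G+R$ has exactly one equilibrium flow from each initial distribution.
\end{theorem}

\begin{proof}
Existence is \cite[Theorem 1]{DGG}. For a solution put $x=m_2$ and $p=u_2-u_1$, and let $q_{ia}(x)$ be the rate of leaving state $i$. Then $|p|\le2\max|c_{ia}|/\beta$, and $\beta p-\dot p=\Phi(x,p)$ with
\[
\Phi(x,p)=f_2(m)-f_1(m)+\min_a\big(\ell_{2a}-q_{2a}(x)p\big)-\min_a\big(\ell_{1a}+q_{1a}(x)p\big).
\]
On this range of $p$, the function $\Phi$ is Lipschitz and nonincreasing in $p$. By \eqref{eq:mono}, it increases in $x$ with slope at least $\gamma$ if $\|R\|$ is small. For two solutions, the differences $\xi=x-x'$ and $\omega=p-p'$ thus satisfy
\begin{equation}\label{eq:two}
\dot\omega=\lambda(t)\omega-\mu(t)\xi,
\end{equation}
with bounded coefficients $\lambda\ge\beta$ and $\mu\ge\gamma$.

Let $a$ and $a'$ be optimal in state $1$ at $(x,p)$ and at $(x',p')$ respectively. Adding the two optimality inequalities gives $(q_{1a}(x)-q_{1a'}(x))\,\omega\le C|\xi|$. In state $2$ we get in the same way $(q_{2a'}(x)-q_{2a}(x))\,\omega\le C|\xi|$. By \eqref{eq:kolm},
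\[
\dot\xi\le C(1+1/\omega)|\xi|\qquad\text{almost everywhere on }\{\omega>0\}.
\]

Suppose that $\omega>0$ and $\xi\le0$ at some time. By Gronwall's lemma, $\xi$ stays nonpositive as long as $\omega$ stays positive, and then $\dot\omega\ge\beta\omega$ by \eqref{eq:two}. So $\omega$ stays positive forever and is unbounded, which is impossible.

Hence $\omega>0$ implies $\xi>0$. By symmetry, $\omega<0$ implies $\xi<0$. As $\xi(0)=0$, we get $\omega(0)=0$. Since $\omega\xi\ge0$, \eqref{eq:two} gives $\frac d{dt}\omega^2\le2\lambda\omega^2$. Thus $\omega\equiv0$, and then $\xi\equiv0$ by \eqref{eq:two}.
\end{proof}

\section{Finite Horizon Case}
\label{sec:finite}

In the finite horizon model of \cite[Section 4]{DGG}, the cost is integrated over $[0,T]$, without discount and without a terminal cost. Solutions are defined as before, with $\beta=0$ and $u(T)\in\R\one$. A reference game still has one equilibrium flow: for $R=0$, integrating \eqref{eq:LL} over $[0,T]$ gives $y=0$.

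\begin{theorem}
Theorem~\ref{thm:arc} holds over any finite horizon $T$, for a solution with a regular mixing time in $(0,T)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:absorb} holds, with the same proof, under the additional condition $w(T)=0$. The proof of Theorem~\ref{thm:arc} does not use $\beta>0$. Its function $w$ vanishes outside $[t_0,t_0+\eps^2]$, which is contained in $(0,T)$ for small $\eps$.
\end{proof}

Example~\ref{ex:four} satisfies the assumption for every $T>0$. Its strategy and its flow are unchanged, and $\bar u(t)=\frac12(e^{-t}-e^{t-2T})\be_4$. So uniqueness can fail when the cost is strongly monotone, the interaction is arbitrarily weak and the horizon is arbitrarily short, all at once. The proof of Theorem~\ref{thm:open} relies on the absence of a terminal condition, and we do not claim a finite horizon version of it.

\section{Synchronous Players}
\label{sec:sync}

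We now place Example~\ref{ex:three} in the synchronous model of \cite[Section 5]{DGG}. Write $\tilde Q$ for its rates. For a time step $0<h\le1/5$, let $\G^{\eps,h}$ be the game with the same costs and initial distribution, with transition probabilities $\be_i+h\tilde Q_{ia}(m)$, and with discount factor $\delta=1/(1+\beta h)$. Strategies depend on the date and on the player's state.

After multiplying the costs by $\delta h$, the equilibrium equations are
\begin{equation}\label{eq:disc}
\begin{aligned}
\frac{m(n+1)-m(n)}h&=\sum_{i,a}m_i(n)\pi_{ia}(n)\tilde Q_{ia}(m(n)),\\
\beta u(n)-\frac{u(n+1)-u(n)}h&=H\big(m(n),u(n+1)\big),
\end{aligned}
\end{equation}
where $u$ is bounded and $\pi(n)$ attains the minimum in $H$. As before, the second equation only needs to hold up to a multiple of $\one$.

\begin{theorem}
There are $\eps_0,c,C>0$, depending only on $\beta$, such that for $0<\eps\le\eps_0$ the game $\G^{\eps,h}$ has exactly one equilibrium flow if $h\ge C\eps$, and a continuum of equilibrium flows if $h\le c\eps$.
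\end{theorem}

\begin{proof}
The stationary solution of Example~\ref{ex:three} solves \eqref{eq:disc}, so an equilibrium exists. Take two equilibria. Relations \eqref{eq:w1}, \eqref{eq:w2} and \eqref{eq:LL} hold with the difference expressions of \eqref{eq:disc} in place of $\dot y$ and $\beta w-\dot w$. In the other terms, distributions are taken at date $n$ and values at date $n+1$. The left side of \eqref{eq:LL} becomes
\[
h^{-1}\big(\ip{y(n+1),w(n+1)}-\delta^{-1}\ip{y(n),w(n)}\big),
\]
whose sum with weights $\delta^n$ is zero. Iterating \eqref{eq:w1} and \eqref{eq:w2} gives $|w(n)|\le Ch\sum_{k\ge n}\delta^{k-n}|y(k)|$. So \eqref{eq:yDelta} holds for the norm $\|y\|^2=h\sum_n\delta^n|y(n)|^2$, with a constant independent of $h$.

In state $3$ both equilibria use action $0$, since action $1$ costs more and has no effect. In state $i\in\{1,2\}$, treatment adds $(2+O(\eps))(\be_3-\be_i)$ to the rate vector, and these two vectors are independent. The first equation of \eqref{eq:disc} then gives
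\[
\Delta(n)\le C\big(|y(n+1)|+|y(n)|\big)/h .
\]
Hence $\|y\|\le C(\eps/h)\|y\|$. This proves uniqueness when $h/\eps$ is large.

Now let $h/\eps$ be small. We solve \eqref{eq:disc} forward, with $u(n)\in\R^3_0$. The vector $u(n+1)$ is the fixed point of the contraction $u\mapsto(1+\beta h)u(n)-h\Pi H(m(n),u)$, and $\pi(n)$ is any minimizer. Use the variables \eqref{eq:scale}, with $2\eps$ in place of $\eps$, at the times $t=nh$.

While $|Z|\le1$, we have $u(n+1)-u(n)=O(h\eps)$ and $m(n+1)-m(n)=O(h)$. So $Z$ moves by $O(h/\eps)$ in each step. The estimates that follow \eqref{eq:scale} then show that the linear interpolation of $Z$ satisfies \eqref{eq:approx}, provided $\eps$ and $h/\eps$ are small. By Lemma~\ref{lem:trap}, every $W(0)$ with $|W(0)|\le r_0$ gives a bounded solution, and hence an equilibrium. The flows are distinct because the vectors $\Pi u(0)$ are.
\end{proof}

\section{Conclusions}

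The existence theorem of \cite{DGG} cannot be strengthened to uniqueness by assuming that the cost is strongly monotone and that the explicit interaction is weak. The obstruction is visible in \eqref{eq:LL2}. Monotonicity controls the difference between two population distributions, whereas the interaction acts on the difference between two strategies. In continuous time, fast oscillations make the second much larger than the first. An entropy penalty limits these oscillations, and so does a time step in our three-state example. The corresponding thresholds are of order $\eps^2$ and $\eps$.

Two questions remain. The interactions of Theorem~\ref{thm:arc} are small only in the Lipschitz norm, and we do not know whether a single mixing direction can be destabilized by interactions that are small in $C^2$. It would also be interesting to know which of the equilibria of Theorem~\ref{thm:open} are limits of exact equilibria of the $N$-player games.

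\end{document}
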